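\documentclass[pre,onecolumn,amsmath,amssymb]{revtex4-1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Real and quaternion ensembles built from Wigner and Wishart matrices:\\
Pfaffian joint densities, and an obstruction for general covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kumar obtained determinantal joint eigenvalue densities for four combinations of complex Gaussian Wigner and Wishart matrices, and left the real and quaternion cases open. For the ratio involving two Wishart matrices, the sum of a Wigner and a Wishart matrix, and the sum of two Wishart matrices, all with scalar covariances, we give the normalized real and quaternion joint densities as Pfaffians. In the quaternion case we also give the densities of the Wigner--Wishart product and of the sum containing a correlated Wishart matrix, in terms of an explicit differential operator. We then prove that evaluating the joint density of the correlated sum to a prescribed number of digits is $\#$P-hard, both for real and for quaternion matrices. The same holds for the orthogonal and symplectic Itzykson--Zuber integrals. The real product, and closed forms for the correlation functions of lower order, remain open.
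\end{abstract}

\maketitle

\section{Introduction}

Sums, products and ratios of Wigner and Wishart matrices occur in multivariate statistics, in multiantenna communication, and as models of Hessians in supergravity~\cite{Forrester2010,James1964,MMW2012}. Kumar~\cite{Kumar2015} considered four such ensembles of $n\times n$ complex matrices: the ratio $aA(1+bB)^{-1}$ of Wishart matrices, the weighted sum and the product of a Wigner and a Wishart matrix, and the weighted sum of two Wishart matrices of which one has an arbitrary covariance $\Sigma$. In each case he found that the joint eigenvalue density is a Vandermonde determinant times an $n\times n$ determinant of special functions, which gives all correlation functions. He named the real and quaternion cases as an open problem, and attributed the difficulty to the lack of a group integral formula.

The complex theory has since been developed much further. Kumar's densities are now instances of results on polynomial and P\'olya ensembles~\cite{CKW2015,KR2019,KK2019,FKK2021,FIL2018,CZ2026}; see Ref.~\cite{Forrester2025} for a review. The complex sum with two arbitrary covariances was treated by supersymmetry in Ref.~\cite{ACK2016}. The exact results in the other two symmetry classes are more limited. They include the marginal densities of real correlated Wishart and Jacobi matrices~\cite{RKGZ2012,WWKK2016}, Wishart matrices with one spike~\cite{Wang2009,Mo2012}, and the largest eigenvalue of a correlated Wishart matrix~\cite{WKG2015,WKG2017}.

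Here we address the joint densities of the real and quaternion versions of the four models. For the ratio and the two sums, with scalar covariances, the determinant is replaced by a Pfaffian (Theorem~1). In the quaternion case this Pfaffian has order $n$ or $n+1$ and is built from a single classical special function. We also obtain the quaternion densities of the product (Theorem~2) and of the sum with arbitrary $\Sigma$, so that all four quaternion models are covered. These last two formulas contain a differential operator of order $n(n-1)$.

For arbitrary $\Sigma$ some such complication is unavoidable. We show that an algorithm which evaluates the real or the quaternion joint density to high precision can be used to compute permanents (Theorem~3). The same is true of the orthogonal and symplectic Itzykson--Zuber integrals. Hence the group integral formula whose absence is noted in Refs.~\cite{Kumar2015,FKK2021} does not exist in an efficiently computable form, unless the permanent can be computed in polynomial time.

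Several of our tools are borrowed. We exchange the two dimensions of a Gaussian matrix as in Refs.~\cite{WKG2015,WKG2017}, and the integrals which result are confluent relatives of those of Kaneko~\cite{Kaneko1993}. Their reduction to a smaller Pfaffian is the mechanism behind the formulas of Refs.~\cite{BS2006,KG2010} for averages of characteristic polynomials. The differential operator is a product of Opdam's shift operators~\cite{Opdam1993}. The idea of treating power sums as free variables in a hardness proof is taken from work on monomial symmetric polynomials~\cite{CLS2022}. To our knowledge the densities themselves and Theorem~3 are new.

Section~\ref{Sec2} contains the general formulas. They are applied to the four models in Secs.~\ref{Sec3}--\ref{Sec6}, and Sec.~\ref{Sec7} lists what is left open. The longer proofs are in the Appendices.

\section{Pfaffian structure}
\label{Sec2}

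\subsection{Notation}

The values $\beta=1,2,4$ refer to real, complex and quaternion entries, and $\theta=\beta/2$. Quaternion eigenvalues are counted once, $\tr$ is the real part of the trace, and $|H|$ is the product of the eigenvalues of a Hermitian matrix $H$. More generally, $|g(H)|=\prod_j g(\lambda_j)$. We write $\Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)$. A random matrix is \emph{invariant} if its law is unchanged by conjugation with the orthogonal, unitary or unitary symplectic group, respectively.

For an $n\times m$ matrix $X$, let $d[X]$ be the flat measure with $\int d[X]e^{-\tr X^\dag X}=1$. We call $X$ \emph{standard} if it has density $e^{-\tr X^\dag X}$. Then $B=XX^\dag$ is a Wishart matrix with $m$ degrees of freedom, and $\Sigma^{1/2}B\Sigma^{1/2}$ is one with covariance $\Sigma$. A Wigner matrix has density proportional to $e^{-\tr A^2}$. The unordered eigenvalues of the Wigner and Wishart matrices have the densities~\cite{Forrester2010}
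\begin{equation}
\label{classical}
P_{\rm G}(\lambda)=\frac{2^{\theta n(n-1)/2}}{\pi^{n/2}c_n}|\Delta(\lambda)|^\beta\prod_j e^{-\lambda_j^2},\qquad
P_{\rm W}^{(m)}(\lambda)=\frac{|\Delta(\lambda)|^\beta}{c_n\Gamma_n(\theta m)}\prod_j\lambda_j^{\theta(m-n+1)-1}e^{-\lambda_j},
\end{equation}
where $m\ge n$ and
\begin{equation}
c_n=c_n(\theta)=\prod_{j=1}^n\frac{\Gamma(1+j\theta)}{\Gamma(1+\theta)},\qquad
\Gamma_n(x)=\prod_{j=0}^{n-1}\Gamma(x-j\theta).
\end{equation}
The Itzykson--Zuber integral, with normalized Haar measure, is
\begin{equation}
\label{IZ}
J_\theta(k,\lambda)=\int d\mu(U)\exp\tr\big[\diag(k)\,U\diag(\lambda)\,U^\dag\big].
\end{equation}

In all models $A$ and $B$ are independent, $n\ge2$, the degrees of freedom $n_A,n_B\ge n$ are integers, and $a,b>0$. We write $P_0$ for the joint eigenvalue density of $aA$. Thus $P_0(\lambda)$ is $a^{-n}P_{\rm G}(\lambda/a)$ or $a^{-n}P_{\rm W}^{(n_A)}(\lambda/a)$.

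\subsection{A matrix Laplace transform}

Three of the models lead to the integral
\begin{equation}
\label{Phi}
\Phi_{n,m}(z)=\int d[X]\,e^{-\tr X^\dag ZX}\,|g(XX^\dag)|
\end{equation}
over $n\times m$ matrices, where $Z$ is Hermitian with eigenvalues $z_1,\dots,z_n$. The function $g$ is one of the following, and with each we associate a weight $v$ and a sign $\epsilon$:
\begin{equation}
\label{cases}
\begin{array}{llll}
\text{(i)} & g(s)=(1+s)^\nu,\quad & v(k)=e^kk^{-\gamma},\quad & \epsilon=-1;\\
\text{(ii)} & g(s)=e^{-s^2}, & v(k)=e^{k^2/4}, & \epsilon=1;\\
\text{(iii)}\quad & g(s)=(1-s)_+^\nu, & v(k)=e^kk^{-\gamma}, & \epsilon=1.
\end{array}
\end{equation}
Here $\nu>-1$, $\gamma=\nu+1+\theta(m-1)$, and $(1-s)_+^\nu$ vanishes for $s\ge1$. In case (i) we assume that all $z_l>0$.

Choose $c>0$ such that $z_l+\epsilon c>0$ for all $l$. In case (ii), let $\mathcal C$ be the line $\operatorname{Re}k=c$, oriented upwards. In the other cases, let $\mathcal C$ be the polygonal path from $-\infty-i$ through $c-i$ and $c+i$ to $-\infty+i$. We write $k\prec k'$ if $k$ comes before $k'$ on $\mathcal C$. With principal branches, put
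\begin{equation}
\label{V}
V(k)=v(k)\prod_{l=1}^n(z_l+\epsilon k)^{-\theta}.
\end{equation}
For an antisymmetric matrix $Q$ and a vector $q$, the symbol $\Pf[Q;q]$ means $\Pf Q$ if the order of $Q$ is even. If the order is odd, it means the Pfaffian of $Q$ bordered by a last column $q$ and a last row $-q^T$.

\medskip\noindent\textbf{Theorem 1.} \emph{Let $m\ge n\ge2$, and consider any of the three cases above.}

\emph{(a) For $\beta=1$,}
\begin{equation}
\label{real}
\Phi_{n,m}(z)=\frac{\Pf[Q(V);q(V)]}{\Pf[Q(v);q(v)]},
\end{equation}
\emph{where the denominator is nonzero and, for $j,l=0,\dots,m-1$,}
\begin{equation}
Q_{jl}(V)=\iint_{k\prec k'}\frac{dk\,dk'}{(2\pi i)^2}\,(k^jk'^{\,l}-k^lk'^{\,j})V(k)V(k'),\qquad
q_j(V)=\int_{\mathcal C}\frac{dk}{2\pi i}\,k^jV(k).
\end{equation}

\emph{(b) For $\beta=4$, put $p=\lceil n/2\rceil$ and $\ell=m-p$. Let $\tilde g=g$ in case (ii). In the other cases let $\tilde g$ be $g$ with $\nu$ replaced by $\nu+2p-2$. Define}
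\begin{equation}
\label{fF}
f(z)=\frac1{\Gamma(2\ell)}\int_0^\infty ds\,e^{-zs}s^{2\ell-1}\tilde g(s),\qquad
F(x,y)=(\partial_y-\partial_x)\frac{f(x)f'(y)-f'(x)f(y)}{y-x}.
\end{equation}
\emph{Then, for distinct $z_1,\dots,z_n$,}
\begin{equation}
\label{quat}
\Phi_{n,m}(z)=\frac{C}{\Delta(z)}\Pf\big[F(z_j,z_l);f''(z_j)\big]_{j,l=1,\dots,n},\qquad
C=\prod_{j=\ell}^{m-1}\frac{h_\ell}{2\ell(2\ell+1)h_j}.
\end{equation}
\emph{Here $h_j=4^j(2j+1)!/\sqrt\pi$ in case (ii), and $h_j=(2j+1)!/\Gamma(\gamma-2j)$ otherwise.}
\medskip

The proof is in Appendix~\ref{AppA}. Each entry in Eq.~\eqref{quat} depends on at most two eigenvalues, whereas the entries in the numerator of Eq.~\eqref{real} depend on all of them.

As a check, take case (i) with $\nu=0$, $\beta=4$ and $n=m=3$. Then Eq.~\eqref{Phi} is a Gaussian integral equal to $(z_1z_2z_3)^{-6}$. On the other side, $f=z^{-2}+4z^{-3}+6z^{-4}$ and $C=1/1440$, and the Pfaffian expands to $1440\,\Delta(z)(z_1z_2z_3)^{-6}$.

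\subsection{Quaternion matrices with independent diagonal entries}

Let $s_{jl}$ exchange $\lambda_j$ and $\lambda_l$. The Dunkl operators
\[
T_j^{(\theta)}=\partial_{\lambda_j}+\theta\sum_{l\ne j}\frac{1-s_{jl}}{\lambda_j-\lambda_l}
\]
commute with each other. Their symmetric eigenfunctions $J_\theta(k,\lambda)$, normalized to one at the origin, exist for all $\theta\ge0$. They agree with Eq.~\eqref{IZ} for $\theta=1/2,1,2$~\cite{Rosler2020}, and $J_0=\per[e^{k_l\lambda_j}]/n!$, where $\per$ is the permanent. The shift identity~\cite{Opdam1993,DX2014} states that
\begin{equation}
\label{shift}
\Delta(T^{(\theta)})J_\theta(k,\lambda)=\frac{c_n(\theta)}{c_n(\theta+1)}\,\Delta(k)^2\Delta(\lambda)J_{\theta+1}(k,\lambda).
\end{equation}
Let $\D$ be the differential operator which acts on symmetric functions as
\begin{equation}
\label{D}
\D=\frac1{\Delta(\lambda)}\,\Delta(T^{(1)})\,\frac1{\Delta(\lambda)}\,\Delta(\partial_\lambda).
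\end{equation}
It is obtained by moving all $s_{jl}$ to the right and replacing them by the identity. Its coefficients are rational and regular at distinct $\lambda_j$. Its order is $n(n-1)$, and its part of highest order is $\Delta(\lambda)^{-2}\Delta(\partial_\lambda)^2$. It commutes with multiplication by $e^{-\sum_j\lambda_j}$, because only differences of derivatives and of Dunkl operators enter. Using Eq.~\eqref{shift} for $\theta=0$ and $\theta=1$ gives the known finite form of the symplectic integral (compare Ref.~\cite{BH2003}),
\begin{equation}
\label{J2}
\Delta(k)^4J_2(k,\lambda)=\frac{c_n(2)}{n!}\,\D\per[e^{k_l\lambda_j}].
\end{equation}
It has the following consequence, which is the quaternion counterpart of the derivative principle for complex matrices~\cite{KR2019,KZ2023}.

\medskip\noindent\textbf{Lemma 1.} \emph{Let $H$ be an invariant quaternion Hermitian matrix whose diagonal entries are independent, with a density $\omega$ that is smooth away from zero. On the set of distinct nonzero $\lambda_j$, its eigenvalues have the density}
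\begin{equation}
\label{deriv}
P(\lambda)=c_n^{-1}\Delta(\lambda)^4\,\D\prod_{j=1}^n\omega(\lambda_j).
\end{equation}

The proof is in Appendix~\ref{AppB}. In our applications the eigenvalues are almost surely distinct and nonzero, since the determinant and the discriminant are nonzero polynomials in Gaussian variables.

\section{Ratio involving two Wisharts}
\label{Sec3}

\subsection{Matrix model and probability density}

Let $A$ and $B$ be Wishart matrices with $n_A$ and $n_B$ degrees of freedom. The ratio $aA(1+bB)^{-1}$ has the same eigenvalues as
\begin{equation}
H=(1+bB)^{-1/2}\,aA\,(1+bB)^{-1/2}.
\end{equation}
Given $B$, this is a Wishart matrix with covariance $a(1+bB)^{-1}$. Therefore the density of $H$, divided by the density of $aA$ at the same point, is
\begin{equation}
\E\Big[|1+bB|^{\theta n_A}e^{-(b/a)\tr HB}\Big],
\end{equation}
where the average is over $B$ only.

\subsection{Eigenvalue statistics}

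We insert $B=XX^\dag$ and replace $X$ by $X/\sqrt b$. For $\lambda_j>0$ this gives
\begin{equation}
\label{Pratio}
P(\lambda)=b^{-\theta nn_B}P_0(\lambda)\,\Phi_{n,n_B}(z),\qquad z_j=\frac1b+\frac{\lambda_j}a,
\end{equation}
in case (i) with $\nu=\theta n_A$. For real matrices Eq.~\eqref{real} applies with $\gamma=(n_A+n_B+1)/2$. For quaternion matrices Eq.~\eqref{quat} applies with the Tricomi function
\begin{equation}
f(z)=U(2\ell,\,2n_A+2n_B-1;\,z).
\end{equation}
Here and in the following sections $\ell=n_B-\lceil n/2\rceil$.

\section{Weighted sum of a Wigner and a Wishart}
\label{Sec4}

\subsection{Matrix model and probability density}

Let $H=aA+bB$, where $A$ is a Wigner matrix and $B$ is a Wishart matrix. Given $B$, the density of $H$ is proportional to $e^{-\tr(H-bB)^2/a^2}$. The density of $H$ relative to that of $aA$ is thus
\begin{equation}
\E\exp\Big(\frac{2b}{a^2}\tr HB-\frac{b^2}{a^2}\tr B^2\Big).
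\end{equation}

\subsection{Eigenvalue statistics}

Replacing $X$ by $\sqrt{a/b}\,X$ in $B=XX^\dag$, we find for real $\lambda_j$
\begin{equation}
\label{Psum}
P(\lambda)=\Big(\frac ab\Big)^{\theta nn_B}P_0(\lambda)\,\Phi_{n,n_B}(z),\qquad z_j=\frac ab-\frac{2\lambda_j}a,
\end{equation}
in case (ii). The real density follows from Eq.~\eqref{real}. The quaternion density follows from Eq.~\eqref{quat}, where $f$ is given by a parabolic cylinder function,
\begin{equation}
f(z)=2^{-\ell}e^{z^2/8}D_{-2\ell}(z/\sqrt2).
\end{equation}

\section{Product of a Wigner and a Wishart}
\label{Sec5}

\subsection{Matrix model and probability density}

We now take $H=AB$, with $A$ and $B$ as in Sec.~\ref{Sec4}, and restrict ourselves to $\beta=4$. The eigenvalues are those of $B^{1/2}AB^{1/2}$ and can have either sign. The Wishart law with $n_B$ degrees of freedom has the density
\begin{equation}
\label{tilt}
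\frac{\Gamma_n(2n)}{\Gamma_n(2n_B)}\,|B|^{2(n_B-n)}
\end{equation}
with respect to the law with $n$ degrees of freedom. Since $|B|=\prod_j\lambda_j/|A|$, it is enough to find the conditional eigenvalue density, given $A$, for $n_B=n$. In that case we may replace $H$ by $X^\dag AX$ with $X$ square and standard, and Lemma~1 applies.

\subsection{Eigenvalue statistics}

The calculation in Appendix~\ref{AppB} gives the following result.

\medskip\noindent\textbf{Theorem 2.} \emph{For $\beta=4$ and $n_B\ge n$, the joint density of the eigenvalues of $AB$ at distinct nonzero $\lambda_j$ is}
\begin{equation}
\label{Pprod}
P(\lambda)=\frac{2^{n(n-1)}\Delta(\lambda)^4}{\pi^{n/2}c_n\Gamma_n(2n_B)}\prod_{j=1}^n\lambda_j^{2(n_B-n)+1}\;\D\prod_{j=1}^n\psi(\lambda_j),
\end{equation}
\emph{where}
\begin{equation}
\psi(\lambda)=\operatorname{sgn}(\lambda)\int_0^\infty d\alpha\,\alpha^{4n-2n_B-4}e^{-\alpha^2-|\lambda|/\alpha}
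=\frac{\operatorname{sgn}(\lambda)}{2\sqrt\pi}\,G^{3,0}_{0,3}\Big(\frac{\lambda^2}4\,\Big|\,0,\tfrac12,2n-n_B-\tfrac32\Big).
\end{equation}

The Meijer function is of the same type as in the complex density of Ref.~\cite{Kumar2015}.

\section{Weighted sum of two Wisharts}
\label{Sec6}

\subsection{Matrix model and probability density}

Let $H=aA+bB$, where $A$ is a Wishart matrix with identity covariance and $B$ is a Wishart matrix with covariance $\Sigma>0$. The eigenvalues of $\Sigma$ are $\sigma_1,\dots,\sigma_n$.

If $\Sigma$ is scalar, we absorb it in $b$. Conditioning on $B$ shows that the density of $H>0$ relative to that of $aA$ is
\begin{equation}
\label{relW}
\E\Big[e^{(b/a)\tr B}\,\big|g(bH^{-1/2}BH^{-1/2})\big|\Big],\qquad g(s)=(1-s)_+^{\theta(n_A-n+1)-1}.
\end{equation}

For arbitrary $\Sigma$ and $n_B=n$ we use another representation. Since $A$ is invariant, the eigenvalue law of $H$ depends on $B$ only through its eigenvalues. For square $X$, the matrices $\Sigma^{1/2}XX^\dag\Sigma^{1/2}$ and $X^\dag\Sigma X$ have the same eigenvalues. Hence $H$ has the eigenvalue law of
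\begin{equation}
\label{YOY}
Y^\dag\Omega Y,\qquad \Omega=a1_{n_A}\oplus b\Sigma,
\end{equation}
where $Y$ is a standard $(n_A+n)\times n$ matrix.

\subsection{Eigenvalue statistics}

In Eq.~\eqref{relW} we replace $X$ by $(H/b)^{1/2}X$. For $\Sigma=1$ and $\lambda_j>0$ this gives
\begin{equation}
\label{PWW}
P(\lambda)=P_0(\lambda)\prod_{j=1}^n\Big(\frac{\lambda_j}b\Big)^{\theta n_B}\Phi_{n,n_B}(z),\qquad z_j=\Big(\frac1b-\frac1a\Big)\lambda_j,
\end{equation}
in case (iii) with $\gamma=\theta(n_A+n_B-n)$. The real density follows from Eq.~\eqref{real}. For $a\neq b$ the quaternion density follows from Eq.~\eqref{quat} with the Kummer function
\begin{equation}
f(z)=\frac{\Gamma(\gamma-2\ell)}{\Gamma(\gamma)}\,{}_1F_1(2\ell;\gamma;-z).
\end{equation}
For $a=b$ the sum is itself a Wishart matrix.

Now let $\beta=4$ and let $\Sigma$ be arbitrary. The matrix in Eq.~\eqref{YOY} is invariant, and its diagonal entries are independent sums of gamma variables. For $n_B=n$ the joint density $P^{(n)}$ is therefore given by Eq.~\eqref{deriv}, with
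\begin{equation}
\omega(x)=\oint\frac{d\zeta}{2\pi i}\,\frac{e^{\zeta x}}{(1+a\zeta)^{2n_A}\prod_l(1+b\sigma_l\zeta)^2},\qquad x>0.
\end{equation}
The contour encloses all poles. For $n_B>n$, put $S=\Sigma^{-1}$ and let $|-\partial_S|$ be the operator with constant coefficients that multiplies $e^{-\tr SB}$ by $|B|$. Then
\begin{equation}
P^{(n_B)}(\lambda)=\frac{\Gamma_n(2n)}{\Gamma_n(2n_B)}\,|S|^{2n_B}\,|-\partial_S|^{2(n_B-n)}\Big(|S|^{-2n}P^{(n)}(\lambda)\Big).
\end{equation}
Indeed, the densities of $B$ satisfy this relation. It may be integrated over $B$, because only the bounded set $b\tr B\le\sum_j\lambda_j$ contributes.

\subsection{An obstruction for general covariance}

For complex matrices an arbitrary $\Sigma$ still leads to an $n\times n$ determinant~\cite{Kumar2015}. The other two classes behave differently. By \emph{evaluating} a function we mean the following task. The input consists of the dimension $n$ and a precision $L$, both in unary, and of rational arguments in binary. The output is a rational number within $2^{-L}$ of the value.

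\medskip\noindent\textbf{Theorem 3.} \emph{Let $\beta=1$ or $\beta=4$. Each of the following tasks is $\#$P-hard under polynomial-time Turing reductions.}

\emph{(a) Evaluating the continuous joint eigenvalue density of $A+B$, with $n_A=n_B=n$, as a function of the positive numbers $\sigma_1,\dots,\sigma_n$ and $\lambda_1,\dots,\lambda_n$.}

\emph{(b) Evaluating the integral $J_{\beta/2}(k,\lambda)$ of Eq.~\eqref{IZ} for $k,\lambda\in[0,1]^n$.}
\medskip

Determinants and Pfaffians can be computed in polynomial time. Unless the same is true of the permanent, neither function is therefore a determinant or Pfaffian of polynomial order whose entries can be evaluated in polynomial time. This holds even if each entry is allowed to depend on all the variables, as in Eq.~\eqref{real}. The theorem concerns evaluation to high precision, and it says nothing about rough approximation.

The proof is in Appendix~\ref{AppC}. Its starting point is that the leading part of $\D$ contains $\Delta(\partial)^2$, where the complex formula has $\Delta(\partial)$. The square removes the signs of the permutations and so turns a determinant into a permanent. The real case is reduced to the quaternion case by continuation to negative dimension.

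\section{Conclusion and Outlook}
\label{Sec7}

We have obtained the joint eigenvalue densities of all four ensembles of Ref.~\cite{Kumar2015} for quaternion matrices, and of the ratio and the two sums with scalar covariances for real matrices. For the sum of two Wishart matrices with a general covariance, evaluating the density is $\#$P-hard in both classes.

Two parts of the original problem are not settled. First, we have neither a closed form nor a hardness result for the real product. Second, the densities found here are not of the form to which the Andr\'eief or de Bruijn formulas apply. For instance, Eq.~\eqref{quat} leads to $\Delta(\lambda)^3$ times a Pfaffian. We therefore do not obtain closed forms for the $r$-point correlation functions with $r<n$. For general $\Sigma$, Theorem~3 obstructs an efficient formula valid for all $r\le n$, but it leaves room for one at each fixed $r$.

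\appendix

\section{Pfaffian formulas}
\label{AppA}

We prove Theorem~1. For a weight $w$ on $\mathcal C$, define
\begin{equation}
Y_m[w]=\int_{k_1\prec\dots\prec k_m}\Delta(k)^\beta\prod_{j=1}^m w(k_j)\frac{dk_j}{2\pi i}.
\end{equation}
De Bruijn's formulas~\cite{deBruijn1955} state that
\begin{equation}
\label{dB}
Y_m[w]=\Pf[Q(w);q(w)]\quad(\beta=1),\qquad
Y_m[w]=\Pf\Big[(l-j)\int_{\mathcal C}\frac{dk}{2\pi i}k^{j+l-1}w(k)\Big]_{j,l=0}^{2m-1}\quad(\beta=4).
\end{equation}

\emph{Step 1: a dual integral.} We show that, for all $n,m\ge1$,
\begin{equation}
\label{dual}
\Phi_{n,m}(z)=Y_m[V]/Y_m[v],\qquad Y_m[v]\ne0.
\end{equation}
At first let $\mathcal C$ be the line $\operatorname{Re}k=c$ in all three cases, and let $\nu$ be large. Put $K=c+iR$, where $R$ is an $m\times m$ Hermitian matrix, and read $\tr KS$ as $c\tr S+i\tr RS$. For positive semidefinite $S$ we have
\begin{equation}
\label{IS}
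|g(S)|=\frac{\int dR\,|v(K)|\,e^{-\epsilon\tr KS}}{\int dR\,|v(K)|}.
\end{equation}
As before, $|v(K)|$ is the product of $v$ over the eigenvalues. In case (ii), Eq.~\eqref{IS} is a Gaussian integral. In the other cases it is the Ingham--Siegel formula. That is, it is the Fourier inversion of $\int_{W>0}dW\,e^{-\tr KW}|W|^\nu\propto\Gamma_m(\gamma)|K|^{-\gamma}$~\cite{FK1994}, evaluated at $W=1-\epsilon S$ and at $W=1$. The inversion integral converges absolutely for large $\nu$.

Since $g(0)=1$, we have $|g(XX^\dag)|=|g(X^\dag X)|$. Insert Eq.~\eqref{IS} with $S=X^\dag X$ in Eq.~\eqref{Phi}. The integrals can be exchanged because $Z+\epsilon c>0$. The Gaussian integral over $X$ equals $\prod_{j,l}(z_l+\epsilon k_j)^{-\theta}$, where the $k_j$ are the eigenvalues of $K$. Passing to the ordered eigenvalues of $R$ produces $\Delta(k)^\beta$, up to a constant which cancels in the quotient. This proves Eq.~\eqref{dual} on the vertical line, and completes case (ii).

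In cases (i) and (iii) we bend the line into the path $\mathcal C$ in each entry of Eq.~\eqref{dB}. For large $\nu$, the integrands $k^jV(k)$ and $k^jv(k)$ are holomorphic and $O(|k|^{-2})$ in the region $\operatorname{Re}k\le c$, $|\operatorname{Im}k|\ge1$. Cauchy's theorem therefore applies to the single integrals. In a double integral the inner integral is a bounded primitive, which is the same for both contours, so Cauchy's theorem applies to the outer integral too.

On the bent contour, $Y_m[V]$ and $Y_m[v]$ are entire in $\nu$. The function $\Phi_{n,m}$ is holomorphic for $\operatorname{Re}\nu>-1$, as one sees by passing to the singular values of $X$. Thus $Y_m[v]\Phi_{n,m}=Y_m[V]$ for all $\nu>-1$. The same inversion formula shows that $Y_m[v]$ is a nonzero constant divided by $\Gamma_m(\gamma)$, and so it does not vanish for $\nu>-1$. This proves Eq.~\eqref{dual}. Part (a) follows from Eq.~\eqref{dB}.

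For $\beta=4$ we also need the constants:
\begin{equation}
\label{Yj}
Y_j:=Y_j[v]=h_0h_1\cdots h_{j-1},\qquad j\le m.
\end{equation}
In case (ii) this is the Gaussian normalization in Eq.~\eqref{classical}, rescaled. In the other cases it is the evaluation $j!\,Y_j=c_j/\Gamma_j(\gamma)$ of the inversion integral~\cite[Theorems 3.6 and 5.2]{Rosler2020}, continued in $\gamma$.

\emph{Step 2: reduction of the order for $\beta=4$.} Let
\[
\langle\phi,\chi\rangle=\int_{\mathcal C}\frac{dk}{2\pi i}\,(\phi\chi'-\phi'\chi)\,v,
\]
and write $[\phi_1,\dots,\phi_{2j}]$ for the Pfaffian of the matrix of these pairings. Under a linear change of the $\phi$'s, it is multiplied by the determinant of the change. Put $y_l=\epsilon z_l$, $u(k)=\prod_l(k+y_l)$ and $r_l(k)=1/(k+y_l)$. Then $V=v/u^2$, and Eq.~\eqref{dB} gives
\[
Y_m[V]=[1/u,\,k/u,\dots,k^{2m-1}/u].
\]
For $j<n$, partial fractions give $k^j/u=\sum_l(-y_l)^jr_l/u'(-y_l)$. The matrix of these coefficients has determinant $1/\Delta(y)$. For $j\ge n$, the function $k^j/u$ is a monic polynomial of degree $j-n$ plus a combination of the $r_l$. Therefore
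\begin{equation}
\label{pfrac}
\Delta(y)\,Y_m\,\Phi_{n,m}(z)=[r_1,\dots,r_n,1,k,\dots,k^{2m-n-1}].
\end{equation}

Let $\mathcal B$ be the list $1,k,\dots,k^{2\ell-1}$, so that $[\mathcal B]=Y_\ell\ne0$. The remaining $2p$ functions in Eq.~\eqref{pfrac} are $r_1,\dots,r_n$, followed by $k^{2\ell}$ if $n$ is odd. Call them $\phi_1,\dots,\phi_{2p}$. Subtracting combinations of $\mathcal B$ makes them orthogonal to $\mathcal B$, and this gives
\begin{equation}
\label{schur}
[\phi_1,\dots,\phi_{2p},\mathcal B]=Y_\ell\,\Pf\Big[\,[\phi_j,\phi_l,\mathcal B]/Y_\ell\Big]_{j,l=1}^{2p}.
\end{equation}
The entries are again of the form~\eqref{pfrac}, with the same $v$ and with $(n,m)$ replaced by $(2,\ell+1)$ or $(1,\ell+1)$. Keeping $\gamma$ fixed while lowering $m$ to $\ell+1$ replaces $g$ by $\tilde g$. If $\tilde\Phi$ denotes Eq.~\eqref{Phi} with $\tilde g$, we have
\begin{equation}
\label{entries}
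[r_j,r_l,\mathcal B]=Y_{\ell+1}(y_l-y_j)\tilde\Phi_{2,\ell+1}(z_j,z_l),\qquad
[r_j,k^{2\ell},\mathcal B]=Y_{\ell+1}\tilde\Phi_{1,\ell+1}(z_j).
\end{equation}

\emph{Step 3: the entries.} Our assumptions give $\ell\ge1$. By Eq.~\eqref{classical}, with $c_2=12$,
\[
\tilde\Phi_{2,\ell+1}(x,y)=\frac{1}{12\,\Gamma(2\ell)\Gamma(2\ell+2)}\int_0^\infty\!\!\int_0^\infty ds\,dt\,(s-t)^4(st)^{2\ell-1}\tilde g(s)\tilde g(t)\,J_2\big((-s,-t),(x,y)\big).
\]
In two variables $\D=[(y-x)^{-1}(\partial_y-\partial_x)]^2$. Equation~\eqref{J2} now gives the first of the identities
\begin{equation}
(y-x)\tilde\Phi_{2,\ell+1}(x,y)=\frac{F(x,y)}{2\ell(2\ell+1)},\qquad
\tilde\Phi_{1,\ell+1}(x)=\frac{f''(x)}{2\ell(2\ell+1)}.
\end{equation}
The second is Eq.~\eqref{Phi} in polar coordinates. We substitute them in Eqs.~\eqref{pfrac}--\eqref{entries} and use Eq.~\eqref{Yj}. Changing $y$ to $z$ multiplies the Pfaffian by $\epsilon^{\lfloor n/2\rfloor}$ and the Vandermonde determinant by $\epsilon^{n(n-1)/2}$. These signs are equal, and Eq.~\eqref{quat} follows.

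\section{Quaternion densities}
\label{AppB}

\emph{Proof of Lemma 1.} By invariance and independence, $\E e^{i\tr RH}=\prod_j\hat\omega(t_j)$, where the $t_j$ are the eigenvalues of $R$ and $\hat\omega$ is the characteristic function of $\omega$. Add to $H$ an independent Wigner matrix multiplied by $\eta>0$. This replaces $\omega$ by its convolution $\omega_\eta$ with a Gaussian. By Fourier inversion, the matrix density is then proportional to
\[
\int d^nt\,\Delta(t)^4J_2(-it,\lambda)\prod_j\hat\omega_\eta(t_j).
\]
By Eq.~\eqref{J2} this is proportional to $\D\prod_j\omega_\eta(\lambda_j)$. Hence Eq.~\eqref{deriv} holds for $\omega_\eta$, up to a constant which depends only on $n$.

To fix the constant, let $G=e^{-\sum_j\lambda_j^2/2}$. Both $\Delta(\partial)G$ and $\Delta(T^{(1)})G$ equal $G$ times an antisymmetric polynomial with leading part $\Delta(-\lambda)$. Such a polynomial equals $\Delta(-\lambda)$, so $\D G=G$. Since $\int\Delta^4G=(2\pi)^{n/2}c_n$, the constant is $c_n^{-1}$.

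As $\eta\to0$, the eigenvalue law converges weakly and $\omega_\eta\to\omega$ in $L^1$. Both sides therefore converge as distributions on the set of distinct nonzero $\lambda_j$. This proves the lemma.

\medskip
\emph{Proof of Theorem 2.} Let $n_B=n$, and fix $A$ with distinct nonzero eigenvalues $\alpha_1,\dots,\alpha_n$. A diagonal entry of $X^\dag AX$ has the moment generating function $\prod_l(1-\alpha_lk)^{-2}$. Its density is
\begin{equation}
\label{omegaA}
\omega(x)=\operatorname{sgn}(x)\sum_{l:\,\alpha_lx>0}\omega_l(x),\qquad
\omega_l(x)=-\operatorname*{Res}_{k=1/\alpha_l}\frac{e^{-kx}}{\prod_j(1-\alpha_jk)^2}.
\end{equation}
Each $\omega_l$ is $e^{-x/\alpha_l}$ times a polynomial in $x$ whose coefficients are rational in $\alpha$.

Suppose first that all $\alpha_l>0$. The eigenvalues are then those of a Wishart matrix with covariance $A$, and their density is
\[
\frac{\Delta(\lambda)^4\prod_j\lambda_j\alpha_j^{-2n}}{c_n\Gamma_n(2n)}\,J_2(-\alpha^{-1},\lambda).
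\]
We equate this with Eq.~\eqref{deriv}, and use Eq.~\eqref{J2} together with $c_n=n!\,\Gamma_n(2n)$. The exponentials $\exp(-\sum_j\lambda_j/\alpha_{\pi(j)})$, where $\pi$ runs over all maps of $\{1,\dots,n\}$ to itself, are linearly independent over the rational functions of $\lambda$. Comparing their coefficients gives
\begin{equation}
\label{termwise}
\D\prod_j\omega_{\pi(j)}(\lambda_j)=
\begin{cases}
\dfrac{\prod_j\lambda_j\alpha_j^{2n-4}}{\Delta(\alpha)^4}\,\D\prod_je^{-\lambda_j/\alpha_{\pi(j)}}&\text{if $\pi$ is a permutation,}\\[2mm]
0&\text{otherwise.}
\end{cases}
\end{equation}
After division by the exponential, this is an identity between rational functions of $\alpha$ and $\lambda$. It therefore holds for all signs of these variables.

Put $e(x,\alpha)=\operatorname{sgn}(x)e^{-x/\alpha}$ if $\alpha x>0$, and $e(x,\alpha)=0$ otherwise. For general $A$, Eqs.~\eqref{deriv}, \eqref{omegaA} and~\eqref{termwise} give
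\begin{equation}
P(\lambda\,|\,A)=\frac{\Delta(\lambda)^4\prod_j\lambda_j\alpha_j^{2n-4}}{c_n\,\Delta(\alpha)^4}\,\D\per[e(\lambda_j,\alpha_l)].
\end{equation}
For $n_B\ge n$ we multiply by Eq.~\eqref{tilt}, with $|B|=\prod_j\lambda_j/\alpha_j$, and integrate against $P_{\rm G}(\alpha)$. The factors $\Delta(\alpha)^4$ cancel, and each of the $n!$ terms of the permanent gives $\prod_j\psi(\lambda_j)$. The operator $\D$ can be taken outside the integral, since $e^{-\alpha^2-|\lambda/\alpha|}$ decays faster than any power at $\alpha=0$ and at infinity, locally uniformly in $\lambda\ne0$. Collecting the constants gives Eq.~\eqref{Pprod}. The two expressions for $\psi$ agree because they have the same Mellin transform on $\lambda>0$.

\section{Reduction from the permanent}
\label{AppC}

We prove Theorem~3. Computing the permanent of an $N\times N$ matrix $(y_{jl})$ with entries 0 and 1 is $\#$P-hard~\cite{Valiant1979}. We compute it in polynomial time with an oracle for task (a) or (b). Below, to \emph{obtain} a number means to approximate it within $2^{-L}$, for any requested $L$, in time polynomial in $L$ and in the size of the data.

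\emph{Preliminaries.} Let $Y$ be a standard $M\times N$ matrix with $M\ge N$, and let $\Omega^{-1}=1-\diag(k)$ with all $k_l<1$. The eigenvalues of $Y^\dag\Omega Y$ have the density
\begin{equation}
\label{LR}
P(\lambda)=P_{\rm W}^{(M)}(\lambda)\prod_{l=1}^M(1-k_l)^{\theta N}\,J_\theta\big(k,(\lambda,0,\dots,0)\big),
\end{equation}
where the group integral has dimension $M$. Indeed, $G=\Omega^{1/2}Y$ has density $\prod_l(1-k_l)^{\theta N}\exp\tr[\diag(k)GG^\dag]$ with respect to the standard law. Under the standard law $GG^\dag$ is invariant, and its nonzero eigenvalues have density $P_{\rm W}^{(M)}$.

In dimension $M$, write $J_\theta(tk,\lambda)=\sum_d\mu_dt^d/d!$. Let $\mathbf p$ and $\mathbf p'$ be the sequences of power sums of $k$ and $\lambda$, and let $\alpha=1/\theta$. For $M\ge d$, the expansion in Jack polynomials~\cite{Rosler2020,Macdonald1995} reads
\begin{equation}
\label{jack}
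\mu_d=\mu_d^{(\alpha)}(M;\mathbf p,\mathbf p')=\alpha^dd!\sum_{|\kappa|=d}
\frac{\mathcal J_\kappa^{(\alpha)}(\mathbf p)\,\mathcal J_\kappa^{(\alpha)}(\mathbf p')}
{j_\kappa^{(\alpha)}\prod_{(i,j)\in\kappa}[M-i+1+\alpha(j-1)]}.
\end{equation}
Here $\mathcal J_\kappa^{(\alpha)}$ is the Jack function in its integral normalization. It is a polynomial in $p_1,\dots,p_d$ which does not depend on $M$, and $j_\kappa^{(\alpha)}$ is its squared norm. We use Eq.~\eqref{jack} to define $\mu_d^{(\alpha)}$ for arbitrary $\mathbf p$ and $\mathbf p'$, as a rational function of $M$.

If $\kappa'$ is the conjugate partition, Macdonald's duality~\cite[Sec.~VI.10]{Macdonald1995} gives
\[
\mathcal J_\kappa^{(\alpha)}(-\alpha\mathbf p)=(-\alpha)^d\mathcal J_{\kappa'}^{(1/\alpha)}(\mathbf p),\qquad
j_\kappa^{(\alpha)}=\alpha^{2d}j_{\kappa'}^{(1/\alpha)}.
\]
Substituting these in Eq.~\eqref{jack}, we relate the real and the quaternion moments:
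\begin{equation}
\label{duality}
\mu_d^{(2)}(-2M;-2\mathbf p,-2\mathbf p')=(-2)^d\mu_d^{(1/2)}(M;\mathbf p,\mathbf p').
\end{equation}

\emph{Step 1: from the oracle to moments.} Let $k_j$ and $\lambda_j$ be rational numbers in $[j-\frac14,j+\frac14]$, for $j=1,\dots,n$. Append $n$ zeros to both vectors, and put $I(t)=J_\theta(tk,\lambda)$ in dimension $2n$. We can obtain $I(t)$ for rational $0\le t\le(n+1)^{-2}$, as follows.

With oracle (b) we use $I(t)=J_\theta\big((n+1)tk,\lambda/(n+1)\big)$. With oracle (a) we take $\sigma_j=1/(1-tk_j)$. By Eqs.~\eqref{YOY} and~\eqref{LR}, $I(t)$ is $\prod_j\sigma_j^{\theta n}$ times the quotient of the densities for $\Sigma$ and for the identity covariance. The denominator is $P_{\rm W}^{(2n)}(\lambda_1,\dots,\lambda_n)$, whose logarithm is bounded in modulus by a polynomial in $n$.

We have $I(t)=\E e^{t\xi}$, where $\xi$ is the trace in Eq.~\eqref{IZ} and $|\xi|\le\rho=n(n+1)^2$. Consequently
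\[
\eta^{-d}\sum_{j=0}^d(-1)^{d-j}\binom dj I(j\eta)=\E\Big(\frac{e^{\eta\xi}-1}\eta\Big)^d
\]
differs from $\mu_d=\E\xi^d$ by at most $d\eta\rho^{d+1}e^{d\eta\rho}$. Taking $\log(1/\eta)$ polynomially large, we obtain $\mu_d$ for $d\le n$. On our range of $k$ and $\lambda$, its partial derivatives are bounded by $d\rho^d$. We can therefore also obtain $\mu_d$ at irrational points which we can approximate.

\emph{Step 2: arbitrary power sums.} Let rational numbers $p_1,\dots,p_d$ and $p_1',\dots,p_d'$ be given, and let $n\ge d$. Newton's identities give monic rational polynomials $u$ and $\tilde u$ of degree $n$ whose complex roots have these power sums. Put
\[
u_0(x)=\prod_{j=1}^n(x-j),\qquad u_s=u_0+s(u-u_0),\qquad \tilde u_s=u_0+s(\tilde u-u_0).
\]
The values $u_0(j\pm\frac14)$ have opposite signs and modulus at least $4^{-n}$. Hence there is a rational $s_0>0$ of polynomial bit length such that, for $0\le s\le s_0$, both $u_s$ and $\tilde u_s$ have one root in each interval $[j-\frac14,j+\frac14]$. We find these roots by bisection, and Step~1 gives $\mu_d$ at them.

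The moment $\mu_d$ is a symmetric polynomial of degree $d$ in each set of roots. It is thus a polynomial in $s$ of degree at most $2d$. Lagrange interpolation from $2d+1$ equally spaced points of $[0,s_0]$ gives its value at $s=1$. So we obtain $\mu_d^{(1/\theta)}(2n;\mathbf p,\mathbf p')$ for all rational $\mathbf p,\mathbf p'$ and all $n\ge d$.

\emph{Step 3: from real to quaternion moments.} Suppose that $\beta=1$. The function
\[
\mu_d^{(2)}(M;\mathbf p,\mathbf p')\prod_{i,j=1}^d[M-i+1+2(j-1)]
\]
is a polynomial in $M$ of degree at most $d^2$. We interpolate it from the values $M=2n$ with $n=d,\dots,d+d^2$. The product does not vanish at any $M\le-2d$, so we obtain $\mu_d^{(2)}$ at such integers. By Eq.~\eqref{duality} this gives the quaternion moments. For either value of $\beta$, we can thus obtain $\mu_d^{(1/2)}(M;\mathbf p,\mathbf p')$ for all rational $\mathbf p,\mathbf p'$ and all even $M\ge2d$.

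\emph{Step 4: from quaternion moments to $\D$.} Let $N\ge2$ and put
\[
r=N(N-1),\qquad E=N(r+1),\qquad M=2NE.
\]
From now on $\theta=2$, and $\D$ acts on $N$ variables, so that its order is $r$. Define $g_j$ and $W$ by
\begin{equation}
\label{gW}
\sum_{j\ge0}g_jx^j=\exp\Big(2\sum_{j\ge1}\frac{p_jx^j}j\Big),\qquad
W(x)=\sum_{j\ge0}g_j\frac{x^{2M-1+j}}{(2M-1+j)!}.
\end{equation}
If $\mathbf p$ consists of the power sums of $k$, the first series is $\prod_l(1-k_lx)^{-2}$. A diagonal entry of $Y^\dag\Omega Y$ has the Laplace transform $\prod_l[(1-k_l)/(1+\zeta-k_l)]^2$. Expanding in powers of $1/(1+\zeta)$ shows that its density is $\prod_l(1-k_l)^2\,e^{-x}W(x)$ for $x>0$. Comparison of Lemma~1 with Eq.~\eqref{LR} gives, for distinct positive $\lambda_j$,
\begin{equation}
\label{DW}
\D\prod_{j=1}^NW(\lambda_j)=\frac{\prod_j\lambda_j^{2M-2N+1}}{\Gamma_N(2M)}\sum_{d\ge0}\frac{\mu_d^{(1/2)}(M;\mathbf p,\mathbf p')}{d!}.
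\end{equation}
Here $\mathbf p'$ consists of the power sums of $\lambda$, and for $d>M$ the coefficient means the Taylor coefficient $\mu_d$ of the group integral.

Equation~\eqref{DW} holds separately in each degree $d$ in $k$. On the left, the part of degree $d$ consists of the terms $g_{j_1}\cdots g_{j_N}$ with $j_1+\dots+j_N=d$. For $d\le M$, the power sums $p_1,\dots,p_d$ of $M$ variables are algebraically independent. The identity in degree $d\le M$ therefore holds for arbitrary values of $p_1,\dots,p_d$.

Now choose any rational $g_1,\dots,g_E$, set $g_0=1$ and $g_j=0$ for $j>E$, and define $\mathbf p$ by Eq.~\eqref{gW}. The left side of Eq.~\eqref{DW} then contains only degrees $d\le NE=M/2$. It equals the right side with the sum restricted to these $d$. By Step~3 we can therefore obtain $\D\prod_jW(\lambda_j)$ at $\lambda=(1,2,\dots,N)$.

\emph{Step 5: the permanent.} The choice of $g_1,\dots,g_E$ allows
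\[
W(x)=\frac{x^{2M-1}}{(2M-1)!}+x^{2M}w(x),
\]
with $w$ an arbitrary rational polynomial of degree less than $N(r+1)$. By Hermite interpolation we may prescribe $W$ and its first $r$ derivatives at the points $1,\dots,N$. For an integer $\tau$, we require
\begin{equation}
W^{(i)}(j)=\tau^i\sum_{l=1}^Ny_{jl}\,l^i,\qquad 0\le i\le r,\quad 1\le j\le N.
\end{equation}
The value of $\D\prod_jW(\lambda_j)$ at $\lambda=(1,\dots,N)$ is then a polynomial in $\tau$ of degree at most $r$. Only the leading part $\Delta(\lambda)^{-2}\Delta(\partial)^2$ of $\D$ contributes to the coefficient of $\tau^r$. This coefficient is
\begin{equation}
\sum_{l_1,\dots,l_N=1}^N\frac{\Delta(l_1,\dots,l_N)^2}{\Delta(1,\dots,N)^2}\prod_{j=1}^Ny_{jl_j}=\per[y_{jl}],
\end{equation}
because the quotient is one if $(l_1,\dots,l_N)$ is a permutation and zero otherwise. We obtain the coefficient by interpolation from $\tau=1,\dots,r+1$. It is an integer, so an error below $1/2$ determines it.

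Finally we account for the running time. All dimensions and degrees above are polynomial in $N$. Hermite interpolation, the logarithm in Eq.~\eqref{gW} and Newton's identities amount to rational linear systems of polynomial size, and their solutions have polynomial bit length. Each finite difference or Lagrange interpolation is a linear combination of polynomially many values, with coefficients of polynomial bit length. Each therefore costs polynomially many digits of precision. The number of nested stages is fixed, so the whole reduction runs in polynomial time. This proves Theorem~3.

\end{document}
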